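# SCALE BUDGETS AND EVIDENCE COMPLEXITY FOR LINEAR HASH ROUTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $r$-wise independent routing law can give prescribed depth-$n$ records mass of order $n^{-d}$, $d=\lfloor r/2\rfloor$, at all geometric scales at once. The known construction is binary-linear for $r=2,3$ and nonlinear beyond. We prove that linear constructions fail when $r\ge4$ and $d$ is even, that is, for $r=4,5,8,9,\dots$. The result covers homomorphic hash families over any finite abelian group, with $r$-wise independent hash values and output rules of fixed margin. Thresholds with probabilities bounded below are such rules. For these routers, the normalized masses of all scales between $n$ and $n^2$ have a bounded sum. Up to constants, this is the only restriction on their mixtures. The best common constant over $L$ scales is therefore $\Theta(1/L)$. We also determine the minimax cost of auditing a top-$b$ selector on $K$ candidates over this class. At critical breadth $b=2d$ it is $\Theta(\epsilon^{-2}\Lambda_K\log(1/\delta))$, where $\Lambda_K=1+\log\min(K,\epsilon^{-1/d})$. This is a factor $\Lambda_K$ below the known lower bound for unrestricted laws. At the same orders, no infinite fair $r$-wise independent sequence, linear or not, meets Rao's support bound within a constant on every prefix.

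## 1 INTRODUCTION

A router decides which of two verifiers scores each candidate, and a selector keeps the best $b$. Moments through order $r$ determine the downstream risk only up to an interval. Anonymous (2026), cited below as RIEC, bounds the number of fresh observations needed to estimate its endpoints. The central construction is one law under which prescribed records are *heavy* at every geometric scale: a record of depth $n$ has mass of order $n^{-d}$, the largest possible. These laws force the lower bound at critical breadth.

Limited independence is commonly implemented by a hash function that is linear in its seed, such as a random polynomial or a tabulation scheme. For $r=2,3$, the laws in RIEC are of this kind. From order four onward they come from quadrature and moment repair, and the explicit version starts at $2^{192}$ bits. A linear version would show that ordinary hash families exhibit the same difficulty.

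We ask whether such a version exists, and what the audit costs if it does not. For even $d\ge2$ and output rules of fixed margin, we prove that a linear router has a bounded budget to spend on all scales between $n$ and $n^2$. A binary construction spends this budget in any prescribed way, up to a constant. The budget then gives an audit whose cost matches a lower bound at every breadth and confidence level. A final inequality shows that another feature of the low-order construction, optimal support on every prefix, is impossible at these orders for all laws.

### 1.1 RELATED WORK

The closest work is RIEC. We use its selector, observation interface and record counts. Its Theorem 1 supplies the simultaneous laws, and its Theorem 2 supplies the rates with which we compare. Its upper bounds constrain each scale separately. Our upper bound uses a constraint that couples scales.

That coupling originates in additive number theory. Erdős proved that an infinite Sidon set cannot have square-root density at every scale (Stöhr, 1955). Chen (1993) extended the obstruction to distinct sums of any even number of terms. O'Bryant (2026a,b) and Táfula (2026) give recent refinements. For binary-linear routers and the zero pattern, our inequality is a vector-space form of this classical argument. For thresholds in a general group, the relevant seed sets are no longer subgroups, and there are no cosets to count. We use convolution powers instead, in the spirit of growth arguments for iterated sumsets (Tao & Vu, 2006). Our converse follows the Erdős–Krückeberg idea of joining dense sets at widely separated scales (Krückeberg, 1961).

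Polynomial hashing (Wegman & Carter, 1981) and tabulation (Thorup & Zhang, 2012) are standard linear families. Linearity can improve on guarantees derived from independence alone, as it does for maximum load (Alon et al., 1999). Rao (1947) bounds the support of a fair $r$-wise independent law from below. BCH constructions attain that bound within a constant at each fixed length (Alon et al., 1986). Our entropy result concerns all prefixes of one law.

The sampler adapts decoupled exploration (Rouyer & Seldin, 2020) through Lemma 16 of RIEC. Only its weights and their analysis are new. The matching statistical lower bound is RIEC's single-record test, based on Kaufmann et al. (2016), applied to linear witnesses.

## 2 PROBLEM BACKGROUND: FROM HASH FAMILIES TO A RISK AUDIT

Consider three fair seed bits and four routing bits
$$X=(U_0,\ U_0+U_1,\ U_0+U_2,\ U_0+U_1+U_2)\pmod 2.$$
Any three routing bits are independent. The seeds producing a feasible prefix form a coset, so all feasible prefixes of a given length have equal mass. Making one record heavy therefore constrains the whole law. A general moment-compatible law has no such symmetry.

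For the general model, let $U$ be uniform on a finite abelian group $G$. Let $\phi_i:G\to G_i$, $i\in[K]$, be surjective homomorphisms, and choose sets $H_i\subseteq G_i$. The bits
$$X_i=\mathbf 1\{\phi_i(U)\in H_i\}$$
form a **linear router of order $r$** if any $r$ or fewer of the values $\phi_i(U)$ are independent. Bit one is called *high*. The router has **margin $\sigma$** if, for every $i$, there are $y_i\in G_i$ and $D_i\subseteq G_i$ with
$$|D_i|\ge\sigma|G_i|,\qquad y_i+D_i-D_i\subseteq H_i. \tag{1}$$
We fix $0<\sigma\le1/2$. The bits may have different biases, and the group sizes are unrestricted.

Common output rules satisfy (1):

- If $|G_i|\le1/\sigma$, any nonempty $H_i$ qualifies, with $D_i=\{0\}$.
- An interval of density at least $p_0$ in a cyclic group has margin $p_0/2$. Take $D_i$ to be an interval of half its length, rounded up.
- A numerical threshold of probability at least $p_0$ on binary words under XOR has margin $p_0/2$. Its high set contains a subgroup coset of at least half its size.

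A *fair binary-linear* router has $G_i=\mathbb F_2$ and $|H_i|=1$. Its margin is $1/2$.

We take the audit from RIEC. Candidates are ordered by decreasing upper score, and $S_n=X_1+\dots+X_n$. The selector returns a record $T(X)$. Each record $t$ corresponds to a fixed prefix pattern, whose length $d_t\le K$ is its depth. For every legal score geometry and $k\le K$ (RIEC, Section 3 and Appendix D.7),
$$\#\{t:d_t\le k\}\le(k+1)^b,\qquad \{d_{T(X)}>k\}\subseteq\{S_k<b\}. \tag{2}$$
In the *canonical* geometry, the record lists the first $b$ high positions, or all of them if there are fewer.

Record $t$ has an unknown mean loss $\theta_t\in[0,1]$. One paid query at $t$ returns a response in $[0,1]$ with conditional mean $\theta_t$ given the past. The auditor knows a nonempty family $\mathcal R$ of possible routers. Let $\mathcal Q$ be the closed convex hull of their record laws, and put
$$R_-=\min_{q\in\mathcal Q}q^\top\theta,\qquad R_+=\max_{q\in\mathcal Q}q^\top\theta.$$
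A *scalar audit* estimates $R_+$ within $\epsilon$. A *faithful audit* returns an interval containing $[R_-,R_+]$, with excess at most $\epsilon$ at each end. Both must succeed with probability at least $1-\delta$ for every $\theta$.

## 3 THE SCALE BUDGET AND ITS ATTAINING LAWS

Independence alone gives $n^dP(S_n\le b)=O(1)$ at each scale. For linear routers, one such allowance is shared among an unbounded number of scales.

**Theorem 1 (Scale budget).** *Fix $r\ge4$ with $d=\lfloor r/2\rfloor$ even, an integer $b\ge0$, and a margin $\sigma$. There is $C_0=C_0(b,r,\sigma)\ge1$ such that every mixture of linear routers of order $r$ and margin $\sigma$ satisfies*
$$\sum_{\substack{m\le h\le2m\\ 2^h\le K}}2^{dh}\,P(S_{2^h}\le b)\le C_0\qquad\text{for every integer }m\ge1. \tag{3}$$

The proof forms a probability density from differences of seeds in the rare events. If the sum in (3) is large, convolution powers of this density flatten rapidly. They must also retain a bias on the first $2^m$ hash values, which keeps them concentrated. Comparing these two effects bounds the sum. Appendix A gives the details.

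To state the converse, use the cylinders of RIEC. An initial $B$ bits precede blocks of sizes $N_h=B2^h$, $0\le h<L$. Choose a set $A_h$ of $2d$ positions in block $h$. Let $E_h$ be the event that the highs among the first $2N_h$ bits are exactly $A_h$. Group the scales into windows, and measure a nonnegative profile $c=(c_h)$ by its largest window sum:
$$W_a=\{h<L:2^{2^a}\le N_h<2^{2^{a+1}}\},\qquad \|c\|_*=\max_a\sum_{h\in W_a}c_h.$$

**Theorem 2 (Attainable scale profiles).** *Fix $r\ge2$. There is $\gamma_r>0$ such that the following holds for all $B\ge\max(4,r)$, $L\ge1$ and choices of $A_h$.*

*(i) If $\|c\|_*\le1$, some mixture of fair binary-linear routers of order $r$ has $P(E_h)\ge\gamma_rc_hN_h^{-d}$ for every $h$.*

*(ii) If $d$ is even, every mixture of linear routers of order $r$ and margin $\sigma$ has $\|(N_h^dP(E_h))_h\|_*\le C_{r,\sigma}$. Over these mixtures,*
$$\sup_P\ \min_{h<L}N_h^dP(E_h)=\Theta_{r,\sigma}(1/L). \tag{4}$$

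For unrestricted fair laws and sufficiently large $B$, Theorem 1 of RIEC bounds the quantity in (4) below by a positive constant. RIEC notes that mixing separate single-scale laws loses a factor $L$. Equation (4) shows that, for even $d$, no linear construction of fixed margin improves on that mixture by more than a constant.

The distinction is visible in one elementary statistic.

**Corollary 3 (Waiting time for a high bit).** *Fix $r\ge4$ with $d$ even. Let $\tau$ be the first high position, or $K$ if there is none. As $K\to\infty$, the supremum of $\mathbb E\tau^d$ is $\Theta_r(\log K)$ over fair $r$-wise independent laws. It is $\Theta_{r,\sigma}(\log\log K)$ over linear routers of order $r$ and margin $\sigma$.*

Appendix B proves both statements.

## 4 ACQUISITION COMPLEXITY FOR LINEAR ROUTERS

Write $u=\log(8/\delta)$, $k_\epsilon=\min(K,\epsilon^{-1/d})$ and $\Lambda_K=1+\log k_\epsilon$.

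**Theorem 4 (Matching acquisition rates).** *Fix $b\ge1$, $r\ge4$ with $d$ even, and $\sigma$. Let $K\ge\max(b,r)$ and $0<\epsilon,\delta\le1/16$. Let $\mathcal R$ be a known nonempty family of linear routers of order $r$ and margin $\sigma$. On every legal geometry, there is a faithful audit with deterministic query budget*
$$O_{b,r,\sigma}\Big(\epsilon^{-2}u\sum_{1\le n\le k_\epsilon}n^{b-1-2d}\Big). \tag{5}$$
*If $\mathcal R$ contains all fair binary-linear routers of order $r$, every scalar audit on the canonical geometry has worst-case expected cost at least of this order. This lower bound holds for Bernoulli responses and adaptive stopping.*

The table compares these rates with Theorem 2 of RIEC. Each entry is multiplied by $\epsilon^{-2}$.

| Breadth | Linear routers | All compatible laws (RIEC) |
|---|---|---|
| $b<2d$ | $\Theta(u)$ | $\Theta(u)$ |
| $b=2d$ | $\Theta(\Lambda_Ku)$ | $\Omega(\Lambda_K^2u)$ and $O(\Lambda_K^3+\Lambda_K^2u)$ |
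| $b>2d$ | $\Theta(k_\epsilon^{b-2d}u)$ | $\Theta(k_\epsilon^{b-2d}u)$ |

The two columns estimate endpoints over different domains. Knowing that the router is linear can narrow the risk interval. At critical breadth it also makes that interval cheaper to estimate, by a factor at least of order $\Lambda_K$.

The saving comes from how the sampler groups records. Its cost is proportional to $(\sum_aV_a^{1/3})^3$, where $V_a$ sums squared mass bounds within a group. At critical breadth each scale contributes a constant. Using $L$ separate groups gives $L^3$. Theorem 1 lets a window of $2^a$ scales act as one group, which gives
$$\Big(\sum_{2^a\le L}2^{a/3}\Big)^3=O(L).$$
Appendix C gives the complete argument.

## 5 PREFIX ENTROPY WITHOUT LINEARITY

Rao's bound says that $n$ fair $r$-wise independent bits need $\Omega_r(n^d)$ outcomes. For $r=2,3$, the infinite sequence in RIEC attains this order on every prefix. The next result rules out the corresponding extension for every law when $d$ is even.

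**Theorem 5 (Collision budget).** *Fix $r\ge4$ with $d$ even. For any fair $r$-wise independent law on $K$ bits, put $\kappa(n)=\sum_xP(X_{[n]}=x)^2$. For every integer $m\ge1$ with $4^m\le K$,*
$$\sum_{h=m}^{2m}2^{dh}\kappa(2^h)\le C_r. \tag{6}$$
*Hence some prefix length $n\in[2^m,4^m]$ has support size $\Omega_r(n^d\log n)$ and Shannon entropy at least $d\log_2n+\log_2\log_2n-O_r(1)$.*

The proof, in Appendix D, uses two independent copies of the routing vector in place of two seeds.

## 6 CONCLUSION AND OUTLOOK

For even $d\ge2$, a linear router of fixed margin can be heavy along a doubly exponential sequence of depths, but not along a geometric one. This determines the attainable scale profiles and the audit cost, both up to constants. The results do not determine the critical cost over all compatible laws.

Two hypotheses remain to be understood. First, the scale budget is false for $d=1$, by the construction in RIEC, and we leave odd $d\ge3$ open. At $d=3$ it would imply that no infinite sequence of binary vectors, any six of them independent, has prefix spans of size $O(n^3)$. The integer counterpart for distinct triple sums is reported open by O'Bryant (2026b). Second, we do not know whether the margin condition can be removed for arbitrary output rules on growing alphabets.

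## AI USE STATEMENT

An AI system developed the proofs and wrote this manuscript. The proofs have not been machine-checked.

# APPENDIX

Appendix A contains the main new argument. Appendix B nests classical BCH vectors. Appendix C adapts existing sampling and testing tools. Appendix D transfers Erdős's counting idea to arbitrary laws.

**Notation.** Put $I_h=\{2^{h-1}+1,\dots,2^h\}$, and let $e_d$ be the elementary symmetric polynomial of degree $d$. On $G$, expectations and convolutions use the uniform probability measure, and $\hat f(\chi)=\mathbb E[f\bar\chi]$. A real function is *positive definite* if all its Fourier coefficients are nonnegative. Such a function is even and satisfies $\|f\|_\infty=f(0)=\sum_\chi\hat f(\chi)$. Sums, products and convolutions preserve this property.

## A PROOF OF THE SCALE BUDGET

### A.1 Two moment inequalities

**Lemma 6 (Even powers).** *For even $d\ge2$ there are $C_1\ge2\,d!$ and $C_2$, depending only on $d$, with the following properties. For $x\in[-1,1]^N$,*
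$$\Big(\sum_ix_i\Big)^d\le2\,d!\,e_d(x)+C_1N^{d/2}. \tag{7}$$
*For centered, $2d$-wise independent random variables $x_1,\dots,x_N\in[-1,1]$,*
$$\mathbb E\Big(\frac1N\sum_ix_i\Big)^{2d}\le C_2N^{-d}. \tag{8}$$

*Proof.* Put $p_l=\sum_ix_i^l$. By Newton's identities, $d!\,e_d-p_1^d$ is a fixed linear combination of terms $p_1^ap_{l_1}\cdots p_{l_s}$ of total degree $d$, with $a\le d-2$ and all $l_j\ge2$. Since $|p_l|\le N$, each term has absolute value at most $|p_1|^aN^{(d-a)/2}$. Young's inequality bounds the whole combination by $|p_1|^d/2+CN^{d/2}$. As $d$ is even, this gives (7).

In the expansion of (8), a tuple contributes zero if some index occurs exactly once. Every other tuple has at most $d$ distinct indices. There are at most $d^{2d}N^d$ such tuples. □

### A.2 Kernels supplied by the margin

Fix one linear router. Put $\beta_i=|D_i|/|G_i|$ and $t_i(y)=|D_i\cap(D_i+y)|/|D_i|$. This function has mean $\beta_i$ and is supported on $D_i-D_i$. Its Fourier coefficients are $|\hat{\mathbf 1}_{D_i}|^2/\beta_i$, and they sum to $t_i(0)=1$. Define real functions on $G$ by
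$$f_i(x)=t_i(\phi_i(x))-\beta_i,\qquad g_i(x)=\beta_i-t_i(\phi_i(x)-y_i).$$
Let $\Gamma_i$ be the set of nontrivial characters of $G$ that factor through $\phi_i$. Then
$$f_i=\sum_{\chi\in\Gamma_i}\lambda_\chi\chi,\qquad g_i=\sum_{\chi\in\Gamma_i}\lambda_\chi\omega_\chi\chi,\qquad \lambda_\chi\ge0,\quad\sum_\chi\lambda_\chi\le1,\quad|\omega_\chi|=1. \tag{9}$$
Both functions are centered and bounded by one in absolute value. By (1), $g_i=\beta_i\ge\sigma$ whenever $X_i=0$.

Write $f_I$ and $g_I$ for the averages over $i\in I$. Pairwise independence makes the sets $\Gamma_i$ disjoint, so these averages also have expansions of the form (9), over $\bigcup_{i\in I}\Gamma_i$.

Let $\Omega_h\subseteq G$ be the event $\{S_{2^h}\le b\}$, and put $\alpha_h=P(\Omega_h)$. If $\alpha_h>0$, define
$$\rho_h(x)=\frac{|\Omega_h\cap(\Omega_h+x)|}{|\Omega_h|}.$$
Then $0\le\rho_h\le1$ and $\mathbb E[\rho_h\chi]=\alpha_h|\mathbb E[\chi\mid\Omega_h]|^2$. In particular, $\rho_h$ is positive definite with mean $\alpha_h$.

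**Lemma 7 (Differences retain bias).** *Let $J_1,\dots,J_s\subseteq[2^h]$ be nonempty sets, not necessarily distinct, each of size at least $4b/\sigma$. Then*
$$\mathbb E\Big[\rho_h\prod_{l=1}^sf_{J_l}\Big]\ge(\sigma/2)^{2s}\alpha_h.$$

*Proof.* Expand the product using (9). Its terms are $\lambda_{\mathbf v}\chi_{\mathbf v}$, indexed by $s$-tuples $\mathbf v$ of characters. The weights are nonnegative and sum to at most one. The product of the $g_{J_l}$ has the same expansion with additional factors of modulus one. Cauchy–Schwarz and the triangle inequality give
$$\mathbb E\Big[\rho_h\prod_lf_{J_l}\Big]=\alpha_h\sum_{\mathbf v}\lambda_{\mathbf v}\big|\mathbb E[\chi_{\mathbf v}\mid\Omega_h]\big|^2\ge\alpha_h\Big(\mathbb E\Big[\prod_lg_{J_l}\Bigm|\Omega_h\Big]\Big)^2.$$
On $\Omega_h$, at most $b$ positions of $J_l$ are high. Hence $g_{J_l}\ge\sigma-2b/|J_l|\ge\sigma/2$. □

**Lemma 8 (One bound for all blocks).** *Let $\Psi$ be a positive definite probability density on $G$. For any collection of blocks $I_h\subseteq[K]$,*
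$$\sum_h|I_h|^d\,\mathbb E[\Psi f_{I_h}^d]\le C_1\Big(\Psi(0)+\sum_h|I_h|^{d/2}\Big).$$

*Proof.* Put $F=\sum_he_d((f_i)_{i\in I_h})$. Its expansion has one term for each $d$-set $S$ inside a block and each choice $(\chi_i)_{i\in S}\in\prod_{i\in S}\Gamma_i$. Every coefficient lies in $[0,1]$.

Different terms have different product characters. Indeed, the quotient of two of them is a product of characters of at most $2d$ independent uniform hash values, with at least one factor nontrivial. Its mean is zero, so it is not the trivial character.

Thus $0\le\hat F\le1$, and Parseval's identity gives $\mathbb E[\Psi F]\le\sum_\chi\hat\Psi(\chi)=\Psi(0)$. Apply (7) on each block, multiply by $\Psi$, and sum the expectations. □

### A.3 Convolution powers

*Proof of Theorem 1.* The inequality is linear in $P$, so consider one router. It suffices to bound the sum over $m\le h\le3m/2$. That range and the one starting at $\lfloor3m/2\rfloor+1$ together cover $[m,2m]$.

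Put $n=2^m$ and $J=[n]$. For $n$ below a threshold depending only on $b,r,\sigma$, the sum is bounded trivially. We therefore take $n$ large, and in particular $n/2\ge4b/\sigma$. All sums below run over $m\le h\le3m/2$ with $2^h\le K$ and $\alpha_h>0$. We may assume this set is nonempty. Define
$$\Sigma=\sum_h|I_h|^d\alpha_h,\qquad\Phi=\sum_h|I_h|^df_{I_h}^d\rho_h,\qquad c=(\sigma/2)^{2d+2}.$$
The required sum is $2^d\Sigma$. Geometric summation gives
$$\sum_h|I_h|^d\le n^{3d/2},\qquad \sum_h|I_h|^{d/2}\le n^{3d/4}.$$

The function $\Phi$ is positive definite. Because $d$ is even,
$$0\le\Phi\le\sum_h|I_h|^df_{I_h}^d. \tag{10}$$
Lemma 7, with $s=d$ and $s=d+1$, and the bound $|f_{I_h}|\le1$ give
$$c\Sigma\le\mathbb E\Phi\le\Sigma,\qquad\mathbb E[\Phi f_J]\ge c\Sigma.$$
Hence $\nu=\Phi/\mathbb E\Phi$ is a positive definite probability density with $\mathbb E[\nu f_J]\ge c$. Let $\nu^{*j}$ be its $j$-fold convolution, and put $\mu_j=\nu^{*j}(0)=\|\nu^{*j}\|_\infty$.

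We first bound $\mu_j$ below. Write $f_J=\sum\lambda_\chi\chi$ as in (9). Jensen's inequality, with any missing weight placed at zero, gives
$$\mathbb E[\nu^{*j}f_J]=\sum_\chi\lambda_\chi\hat\nu(\chi)^j\ge\Big(\sum_\chi\lambda_\chi\hat\nu(\chi)\Big)^j\ge c^j.$$
A second use of Jensen's inequality, followed by (8), yields
$$c^{2dj}\le\mathbb E[\nu^{*j}f_J^{2d}]\le\mu_j\,\mathbb Ef_J^{2d}\le C_2\mu_jn^{-d}. \tag{11}$$

For the upper bound, put $\xi=C_1/(c\Sigma)$. If $\xi\ge1/2$, then $\Sigma\le2C_1/c$ and we are done. Suppose $\xi<1/2$. Equation (10) and Lemma 8 with $\Psi=\nu^{*j}$ give
$$\mu_1\le\xi n^{3d/2},\qquad\mu_{j+1}=\mathbb E[\nu^{*j}\nu]\le\xi\,(\mu_j+n^{3d/4}).$$
By induction,
$$\mu_j\le\xi^jn^{3d/2}+n^{3d/4}. \tag{12}$$

Choose $j=\lfloor\log n/(16\log(1/c))\rfloor$, so that $c^{2dj}\ge n^{-d/8}$. For large $n$ we have both $j\ge\log n/(32\log(1/c))$ and $n^{7d/8}/C_2\ge n^{3d/4}+1$. Comparing (11) with (12) now gives $\xi^jn^{3d/2}\ge1$. Therefore
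$$\log(1/\xi)\le\frac{3d\log n}{2j}\le48d\log(1/c),\qquad\Sigma\le C_1c^{-48d-1}.$$
This bound depends only on $r$ and $\sigma$. □

## B NESTED BINARY CONSTRUCTIONS

We use the standard BCH property. Let $x_1,\dots,x_s$ be distinct elements of a field of characteristic two, with $1\le s\le2e+1$. Then
$$\sum_{i=1}^s(1,x_i,x_i^3,\dots,x_i^{2e-1})\ne0. \tag{13}$$
Otherwise, squaring shows that all power sums of degrees $0,\dots,2e$ vanish. This contradicts the nonsingularity of the Vandermonde matrix. For $e=0$, the vector in (13) has only its first coordinate.

**Lemma 9 (Separated scales).** *Let $B\ge\max(4,2d)$, and let $h_1<\dots<h_s$ satisfy $N_{h_j}\ge N_{h_{j-1}}^{2d+1}$ for $j\ge2$. One fair binary-linear router of order $2d+1$ has $P(E_{h_j})\ge2^{-2d-3}N_{h_j}^{-d}$ for every $j$.*

*Proof.* Put $n_0=0$ and $n_j=2N_{h_j}$. Choose a power of two $q_j\in[n_j,2n_j)$, and consider the binary vector space
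$$\mathbb V_j=\mathbb F_2\times\mathbb F_{q_j}^{\,d}\times\mathbb F_2.$$
For $j\ge2$,
$$|\mathbb V_{j-1}|\le4(4N_{h_{j-1}})^d\le N_{h_{j-1}}^{2d+1}\le q_j.$$
We can therefore embed $\mathbb V_{j-1}$ linearly in the last $\mathbb F_{q_j}$ factor of $\mathbb V_j$. To the positions $n_{j-1}<i\le n_j$, assign distinct $x_i\in\mathbb F_{q_j}$ and the new vectors
$$v_i=\big(1,\ x_i,\ x_i^3,\dots,x_i^{2d-1},\ \mathbf 1\{i\in A_{h_j}\}\big).$$

We claim that no nonempty set of at most $2d$ of the first $n_j$ vectors sums to zero. For old vectors alone, this follows by induction. For new vectors alone, use (13) with $e=d$. A mixed set has between $1$ and $2d-1$ new vectors. The old vectors vanish in the first $d$ displayed components, so (13) with $e=d-1$ applies.

Let $\ell$ be a uniform linear functional on $\mathbb V_s$, and let $U_0$ be an independent fair bit. Set $X_i=U_0+\ell(v_i)$ for $i\le n_s$, and give later positions fresh seed bits. The vectors $(1,v_i)$ have no odd zero sums, so this router has order $2d+1$.

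With probability $1/(2|\mathbb V_j|)$, we have $U_0=0$ and $\ell$ restricts to the final binary coordinate of $\mathbb V_j$. The highs in $[n_j]$ are then exactly $A_{h_j}$. Finally, $2|\mathbb V_j|\le8(4N_{h_j})^d$. □

*Proof of Theorem 2.* For (i), fix the least $M$ with $2^{M-1}\ge2d+1$. Choose a uniform residue modulo $M$. In each window $W_a$ of that residue, select at most one index, choosing $h$ with probability $c_h$. If $h\in W_a$ and $h'\in W_{a'}$ are selected with $a'>a$, then
$$\log_2N_{h'}\ge2^{a+M}\ge(2d+1)\log_2N_h.$$
Apply Lemma 9 to the selected indices, or use independent bits if there are none. Each $h$ is selected with probability $c_h/M$. This proves (i) with $\gamma_r=2^{-2d-3}/M$.

For (ii), put $l_h=\lfloor\log_2N_h\rfloor=l_0+h$. Then $E_h\subseteq\{S_{2^{l_h}}=0\}$ and $N_h^d\le2^d2^{dl_h}$. For $h\in W_a$, the integers $l_h$ are distinct and lie in $[2^a,2^{a+1})$. Theorem 1 with $b=0$ bounds each window sum.

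At least $L/2$ indices satisfy $l_h\ge l_{L-1}/2$, and they lie in at most two windows. Some window therefore contains at least $L/4$ indices. This gives the upper bound in (4). Part (i) with $c_h=1/L$ gives the lower bound. □

*Proof of Corollary 3.* Pointwise,
$$\tau^d\le2^d+\sum_{h\ge1:\,2^h<K}2^{d(h+1)}\mathbf 1\{S_{2^h}=0\}.$$
For a fair law, (8) bounds each expected summand by a constant, giving $O(\log K)$. For a linear router, Theorem 1 bounds each of $O(\log\log K)$ windows by a constant.

Conversely, the events $E_h$ are disjoint, and $\tau>N_h$ on $E_h$. Fix $B$ sufficiently large, take $L=\lfloor\log_2(K/B)\rfloor$, and pad with independent bits. Theorem 1 of RIEC gives a fair law with $\mathbb E\tau^d=\Omega(L)$. Theorem 2(i), with $c_h=1$ at one index of each nonempty window and zero elsewhere, gives a mixture with $\mathbb E\tau^d=\Omega(\log L)$. Some component attains at least this value. □

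## C PAID OBSERVATION BOUNDS

### C.1 Sampling under shared budgets

**Lemma 10 (Weighted groups).** *Let $\mathcal D$ be a nonempty compact convex set of record laws. Partition the records into nonempty groups $\mathcal T_a$. Suppose weights $w_t>0$ satisfy $\sum_{t\in\mathcal T_a}q_t/w_t\le1$ for all $q\in\mathcal D$ and all $a$. Put*
$$V_a=\sum_{t\in\mathcal T_a}w_t^2,\qquad Z=\sum_aV_a^{1/3}.$$
*With $n$ queries, one can return $\bar q\in\mathcal D$ such that $\mathbb E[\theta^\top\bar q]-\min_{q\in\mathcal D}\theta^\top q\le\sqrt{8Z^3/n}$.*

*Proof.* Discard coordinates that vanish throughout $\mathcal D$; this does not increase $Z$. For $t\in\mathcal T_a$, put $\zeta_t=w_t^{1/2}V_a^{-1/6}$. Cauchy–Schwarz and Hölder's inequality give, for $q\in\mathcal D$,
$$\begin{aligned}
\sum_{t\in\mathcal T_a}\zeta_t\sqrt{q_t}&=V_a^{-1/6}\sum_{t\in\mathcal T_a}w_t(q_t/w_t)^{1/2}\le V_a^{1/3},\\
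\sum_{t\in\mathcal T_a}\zeta_t^{-1/2}q_t^{3/4}&=V_a^{1/12}\sum_{t\in\mathcal T_a}w_t^{1/2}(q_t/w_t)^{3/4}\le V_a^{1/3}.
\end{aligned} \tag{14}$$

Set $\eta=(2Zn)^{-1/2}$ and
$$F_s(q)=\sum_{l\le s}\hat\theta_l^\top q-\eta^{-1}\sum_t\zeta_t\sqrt{q_t}.$$
In round $s$, let $q^s$ minimize $F_{s-1}$ on $\mathcal D$. Its coordinates are positive, because $\mathcal D$ contains a positive vector and the square root has infinite slope at zero. Query $t$ with probability $\pi_t$ proportional to $\zeta_t^{-1/2}(q_t^s)^{3/4}$. From the response $Y$, form the vector $\hat\theta_s$ with entry $Y/\pi_t$ at $t$ and zero elsewhere. Its conditional mean is $\theta$. By (14), the queried entry satisfies
$$\hat\theta_{s,t}^{\,2}(q_t^s)^{3/2}/\zeta_t\le Z^2. \tag{15}$$

First-order optimality of $q^s$ gives, for $z\in\mathcal D$,
$$F_{s-1}(z)-F_{s-1}(q^s)\ge\sum_v\frac{\zeta_v(\sqrt{q_v^s}-\sqrt{z_v})^2}{2\eta\sqrt{q_v^s}}\ge\frac{\zeta_tx^2}{8\eta(q_t^s)^{3/2}},$$
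where $x=\max(q_t^s-z_t,0)$. Also $\hat\theta_s^\top z\ge\hat\theta_s^\top q^s-\hat\theta_{s,t}x$. Add these inequalities, minimize over $x$, and use (15). At $z=q^{s+1}$ this yields
$$F_s(q^{s+1})-F_{s-1}(q^s)\ge\hat\theta_s^\top q^s-2\eta Z^2.$$

Let $q^*$ minimize $\theta^\top q$ on $\mathcal D$. We have $F_n(q^{n+1})\le\sum_s\hat\theta_s^\top q^*$, and (14) gives $F_0(q^1)\ge-Z/\eta$. Summing over rounds,
$$\sum_{s\le n}\hat\theta_s^\top(q^s-q^*)\le Z/\eta+2\eta Z^2n=\sqrt{8Z^3n}.$$
Take expectations and return $\bar q=n^{-1}\sum_{s\le n}q^s$. □

### C.2 The upper bound in Theorem 4

By (2) and Theorem 1, every $q\in\mathcal Q$ and $m\ge1$ satisfy
$$\sum_{h=m}^{2m}2^{dh}\,q\{t:d_t>2^h\}\le C_0. \tag{16}$$
Terms with $2^h\ge K$ vanish. Let $h_*\ge1$ be the least integer with $2^{h_*}\ge\min\{K,(8C_0/\epsilon)^{1/d}\}$. Then $2^{h_*}=O(k_\epsilon)$. Records deeper than $2^{h_*}$ have total mass at most $\epsilon/8$. Merge them into a dummy record of known loss zero. This changes each endpoint by at most $\epsilon/8$.

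Put the dummy and all records of depth at most two in one group, with weights one. This group has bounded size. For $1\le h<h_*$, give each record with $2^h<d_t\le2^{h+1}$ the weight $C_02^{-dh}$, and place it in group $a=\lfloor\log_2h\rfloor$. Equation (16) verifies the hypothesis of Lemma 10. The count in (2) gives
$$V_a\le C\sum_{2^a\le h<\min(2^{a+1},h_*)}2^{(b-2d)h}.$$

If $b\ne2d$, then $Z\le C\sum_{h=0}^{h_*}2^{(b-2d)h/3}$, so $Z^3=O(\max\{1,k_\epsilon^{b-2d}\})$. If $b=2d$, then
$$Z\le C\Big(1+\sum_{a\ge0:\,2^a<h_*}2^{a/3}\Big),\qquad Z^3=O(h_*)=O(\Lambda_K).$$

Run Lemma 10 for $\lceil2^{15}Z^3\epsilon^{-2}\rceil$ rounds. Its expected optimization error is at most $\epsilon/64$. By Markov's inequality, this error exceeds $\epsilon/8$ with probability at most $1/8$. Next query $\lceil128\epsilon^{-2}\rceil$ records drawn afresh from $\bar q$, and average the responses. The centered responses are martingale differences with conditional variance at most $1/4$. Chebyshev's inequality bounds the probability of an evaluation error above $\epsilon/8$ by $1/8$.

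One run therefore estimates $R_-$ within $3\epsilon/8$ with probability at least $3/4$, conditionally on all earlier runs. Take the median $\hat R_-$ of $\lceil8u\rceil$ runs. By the Azuma–Hoeffding inequality, it fails with probability at most $e^{-u}=\delta/8$. Applying the same procedure to $1-Y$, including at the dummy, and subtracting the result from one gives $\hat R_+$. The interval $[\hat R_--\epsilon/2,\ \hat R_++\epsilon/2]$ is faithful. Since $Z\ge1$, its deterministic budget is $O(\epsilon^{-2}uZ^3)$, which is (5). □

### C.3 The lower bound in Theorem 4

Use the baseline in which every response is a fresh $\mathrm{Bernoulli}(1/2)$ variable. Let $Q_t$ count queries to $t$. Suppose an alternative raises each mean by $a_t\in[0,1/4]$. Any almost surely stopping test between the two, with both errors at most $\delta$, satisfies
$$\sum_ta_t^2\,\mathbb E_0Q_t\ge u/24. \tag{17}$$
This is equation (78) of RIEC, derived from Lemma 1 of Kaufmann et al. (2016). A scalar audit gives such a test whenever $R_+$ rises by at least $4\epsilon$. Taking all $a_t=4\epsilon$ proves $\sum_t\mathbb E_0Q_t\ge u/(384\epsilon^2)$.

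For $b\le j\le K$, the canonical geometry has $\binom{j-1}{b-1}\ge(j/b)^{b-1}$ records whose $b$th high is at position $j$. Fix one, with prefix pattern $z$. Choose distinct $x_1,\dots,x_j$ in a binary field of size at most $2j$, and set
$$X_i=z_i+\ell(1,x_i,x_i^3,\dots,x_i^{2d-1})\qquad(i\le j),$$
where $\ell$ is a uniform binary linear functional and the leading coordinate lies in $\mathbb F_2$. Append independent bits. By (13), this router belongs to $\mathcal R$. The event $\ell=0$ gives the record mass at least $m_j=(2j)^{-d}/2$.

Put $k'=\min\{K,\tfrac12(32\epsilon)^{-1/d}\}$, so that $k'\ge k_\epsilon/64$. For $j\le k'$, raise only this record's mean by $4\epsilon/m_j\le1/4$. Then $R_+$ rises by at least $4\epsilon$. Every such comparison uses the same baseline, so the bounds from (17) add:
$$\sum_t\mathbb E_0Q_t\ge\frac{u}{384\epsilon^2}\max\Big\{1,\ \sum_{b\le j\le k'}(j/b)^{b-1}m_j^2\Big\}.$$
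The right side has the order in (5). □

## D PROOF OF THE COLLISION BUDGET

*Proof of Theorem 5.* Let $X'$ be an independent copy of $X$. The signs $s_i=(-1)^{X_i+X_i'}$ are fair and $2d$-wise independent. Put $n=2^m$ and $\mathcal A=\{X_{[n]}=X'_{[n]}\}$. Equation (8) gives $P(\mathcal A)\le C_2n^{-d}$.

For $|S|=d$, write $\chi_S=\prod_{i\in S}(-1)^{X_i}$. These functions are orthonormal, and
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i\in S}s_i\Big]=\sum_x\big(\mathbb E[\mathbf 1\{X_{[n]}=x\}\chi_S]\big)^2\ge0.$$
By Bessel's inequality, the sum of these quantities over all $d$-sets $S$ is at most $\sum_xP(X_{[n]}=x)=1$.

For $h\ge m$, agreement on $[2^h]$ implies both $\mathcal A$ and $\sum_{i\in I_h}s_i=|I_h|$. Since $d$ is even, (7) gives
$$\begin{aligned}
\sum_{h=m}^{2m}|I_h|^d\kappa(2^h)&\le\sum_{h=m}^{2m}\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\sum_{i\in I_h}s_i\Big)^d\Big]\\
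&\le2\,d!+C_1P(\mathcal A)\sum_{h=m}^{2m}|I_h|^{d/2}\le2\,d!+C_1C_2.
\end{aligned}$$
The last step uses $\sum_{h=m}^{2m}|I_h|^{d/2}\le n^d$. Since $|I_h|=2^{h-1}$, this proves (6).

Some $h\in[m,2m]$ consequently has $1/\kappa(2^h)\ge h\,2^{dh}/(2C_r)$. Any distribution with collision probability $\kappa$ has support size at least $1/\kappa$ and entropy at least $\log_2(1/\kappa)$. This gives the remaining assertions. □
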